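# Newton behaviour and iteration counts of the Coleman–Li ℓ₁ methods on tall random problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Li gave two affine scaling methods for the linear ℓ₁ problem, a first-order method and a hybrid. We ask how their iteration counts depend on the number $m$ of equations. We fix the number $n\ge2$ of unknowns and draw the equations independently, with bounded nondegenerate rows, a positive Lipschitz conditional density and an analytic expected objective. The starting point is fixed, and the hybrid begins with a first-order step. As $m\to\infty$, the iterates of both methods converge in probability to those of Newton's method with exact line search for the expected objective. The square root is the only power scaling for which the first-order method always has this limit. With probability tending to one, both methods take $(1+o(1))\log m/\log\log m$ iterations to come within $(\log m)^{O(1)}/m$ of the solution. The final phase, inside that distance, is not analysed.

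*Key words:* Linear ℓ₁ estimation, affine scaling method, reweighted least squares, Newton's method, average-case analysis.

## 1. Introduction

Suppose that $m$ observations $(a_i,b_i)\in\mathbb R^n\times\mathbb R$ are to be fitted, and put $r_i(x)=b_i-a_i^{\mathrm T}x$. The linear ℓ₁ problem is
$$\min_{x\in\mathbb R^n}\ \psi(x)=\frac1m\sum_{i=1}^m|r_i(x)|.\tag{1}$$
Coleman and Li [4] proposed two methods for (1). Their Algorithm 1 scales by $|r_i|^{1/2}$ and uses a line search that may cross many breakpoints. Their Algorithm 2 adds multiplier estimates to obtain a final quadratic rate on nondegenerate problems. In their experiments its iteration count hardly changed as $m$ went from 100 to 1000, and they suggest that about 15 iterations suffice in any dimension. A local theory at the optimal vertex cannot account for this. What do the methods do while each step still crosses many breakpoints, and how long does that phase last?

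The answer comes from the square root. Algorithm 1 solves a system with matrix $m^{-1}\sum a_ia_i^{\mathrm T}/|r_i|$. For random data the mean of this matrix diverges logarithmically, and the coefficient of the divergence is the Hessian of the expected objective. The matrix should therefore be about $\log m$ times that Hessian, and the line search removes the scalar factor.

In this paper we prove that this happens, for fixed $n$, a fixed start, and data satisfying (A1)–(A3) below. Both methods tend to Newton's method (Theorem 9). For $0<\beta<1$ they need $(\beta+o(1))\log m/\log\log m$ iterations to come within $m^{-\beta}$ of the solution, and the count with $\beta=1$ reaches the distance $(\log m)^{O(1)}/m$ (Theorem 10). Any other power scaling can lose the Newton limit in the first step (Theorem 11).

The direction of Algorithm 1 is that of iteratively reweighted least squares [13, 8]. Known iteration bounds for reweighting use modified weights. Those of Ene and Vladu [5] are polynomial in $m$, and Peng, Kümmerle and Vidal [9] treat smoothed weights and sparse residuals. For interior point methods, Portnoy and Koenker [10] give a probabilistic estimate amounting to about $m^{1/4}\log m$ iterations. The worst-case bound of Lee and Sidford [7] is polylogarithmic in $m$ for fixed $n$ at our accuracy. Kernel estimates of the Hessian go back to Powell [11]. Chen, Liu and Zhang [3] use them in a different, Newton-like scheme, which reaches statistical accuracy in very few rounds from a consistent start with chosen bandwidths. We know of no earlier sublogarithmic count, or matching upper and lower counts, for an affine scaling method on such data.

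The main difficulty is that the estimate of the matrix cannot hold uniformly in $x$. One tiny residual ruins it, the line search deliberately stops next to a breakpoint, and every iterate depends on all the data. We therefore study a censored method which reads most observations only coarsely (Section 3). We then show that moving a few observations slightly turns a censored run into an exact run, at almost no cost in probability (Section 4).

### 1.1. Notations and definitions

The dimension $n\ge2$ is fixed. The pairs $(a_i,b_i)$ are independent and identically distributed, and we assume the following.

**(A1)** The norm $\|a_1\|$ is at most 1 and is bounded away from zero. The support of $a_1$ is not contained in three hyperplanes through the origin.

**(A2)** Given $a_1=a$, the variable $b_1$ has a density $f(\cdot\mid a)$. Uniformly in $a$, it is bounded, Lipschitz, and bounded away from zero on bounded intervals.

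**(A3)** The function $\Psi(x)=\mathbb E(|r_1(x)|-|b_1|)$ is real analytic.

For example, $a_1$ may be a fixed multiple of $(1,t,\dots,t^{n-1})$ with $t$ uniform on $[0,1]$, and $b_1=\mu_0(a_1)+\mu_1(a_1)\varepsilon$. Here $\mu_0,\mu_1,1/\mu_1$ are bounded and $\varepsilon$ is an independent normal, logistic or Cauchy variable.

The Hessian
$$H(x)=\nabla^2\Psi(x)=2\,\mathbb E\big[a_1a_1^{\mathrm T}f(a_1^{\mathrm T}x\mid a_1)\big]$$
is bounded, Lipschitz and positive definite. The function $\Psi$ is coercive and has a unique minimizer $x^\circ$. We fix a start $x^0\ne x^\circ$ and put $B=\{x:\Psi(x)\le\Psi(x^0)+2\}$. We write $\hat x$ for any solution of (1).

By (A1) and compactness there is $c_0\in(0,1)$ such that, for all unit vectors $u,v,w$,
$$\mathbb P\big(\min\{|a_1^{\mathrm T}u|,|a_1^{\mathrm T}v|,|a_1^{\mathrm T}w|\}\ge c_0\big)\ge c_0.\tag{2}$$
Let $\mathcal S$ be the span of the matrices $aa^{\mathrm T}$ with $a$ in the support, and let $N=\dim\mathcal S$. Choose small disjoint balls $U_1,\dots,U_N$ centred in the support, such that any selection of one support point $a$ from each gives a uniformly well-conditioned basis $\{aa^{\mathrm T}\}$ of $\mathcal S$.

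Positive constants $c,C$ may change from line to line. They depend only on the distribution, $x^0$ and the parameters of the algorithms. We take $m$ large and set
$$L=\log m,\quad \ell=\log L,\quad h=L^2/m,\quad \rho=L^{12}/m,\quad \delta=L^{\sigma-1}/m,\quad K=\lceil2L/\ell\rceil .$$
The constant $\sigma\ge23$ is chosen in Lemma 5.

### 1.2. The two algorithms

We state the methods of [4] in the variable $x$. Fix $\tau,\gamma\in(0,1)$. With $r_i^k=r_i(x^k)$ and $g_i^k=\operatorname{sgn}r_i^k$, let
$$G^k=-\frac1m\sum_ig_i^ka_i,\qquad M^k=\frac1m\sum_i\omega_i^k\frac{a_ia_i^{\mathrm T}}{|r_i^k|},\qquad d^k=-(M^k)^{-1}G^k.\tag{3}$$
A *breakpoint* on the ray from $x^k$ along $d^k$ is a point where a residual changes sign. Let $y_*$ be the first minimizer of $\psi$ on the ray. Let $y_\sharp$ be the preceding breakpoint, or $x^k$ if there is none. Then
$$x^{k+1}=(1-\tau^k)y_\sharp+\tau^ky_*.\tag{4}$$

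**Algorithm 1.** Take $\omega_i^k=1$ and $\tau^k=\tau$.

**Algorithm 2.** Take $\tau^k=\max\{\tau,1-\theta^k\}$ and
$$\omega_i^k=|g_i^k-(1-\theta^k)\lambda_i^k|,\qquad \lambda_i^{k+1}=g_i^k-\omega_i^k\frac{a_i^{\mathrm T}d^k}{|r_i^k|}.\tag{5}$$
For $k\ge1$, $\theta^k=\chi^k/(\gamma+\chi^k)$, where
$$\chi^k=\max\Big\{\max_i\frac{|r_i^k(g_i^k-\lambda_i^k)|}{\|r^0\|_1},\ \|\lambda^k\|_\infty-1\Big\}.$$
We always start with $\theta^0=1$, so that no initial multipliers are needed.

## 2. Uniform estimates

For the purposes of the proof, let $\bar b_i=b_i+h\zeta_i$, with independent $\zeta_i$ uniform on $[-\frac12,\frac12]$. We call $(a_i,\bar b_i)_{i\le m}$ the *coarse data* and put $\bar r_i(x)=\bar b_i-a_i^{\mathrm T}x$. The *cell* of $i$ is $[\bar b_i-h/2,\bar b_i+h/2]$, and $Q$ is the product of the cells.

Given the coarse data, the $b_i$ are independent, with densities proportional to $f(\cdot\mid a_i)$ on their cells. When $|\bar b_i|\le C$, this density lies between $1/(2h)$ and $2/h$. We write $\psi_b$ when the right-hand side in (1) varies.

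Call $i$ *good for* $(x,u,v,w)$ if
$$|\bar r_i(x)|\le h/4,\qquad r_i(x)\,a_i^{\mathrm T}u>0,\qquad \min\{|a_i^{\mathrm T}u|,|a_i^{\mathrm T}v|,|a_i^{\mathrm T}w|\}\ge c_0 .$$
Let $\mathcal R$ be the event that, for all $x\in B$ and unit $u,v,w$, at least $c\,mh$ indices are good. Here $c$ is a sufficiently small constant.

**Lemma 1.** *We have $\mathbb P(\mathcal R)\to1$. With probability tending to one, the coarse data satisfy the following for all $x,y\in B$.*

(a) $\#\{i:|\bar r_i(x)|\le t\}\le Cmt$ *for* $t\ge h$.

(b) $m^{-1}\sum_{|\bar r_i(x)|>t}a_ia_i^{\mathrm T}/|\bar r_i(x)|=H(x)\log(1/t)+O(1)$ *for* $h\le t\le1$.

(c) *If $b,b'\in Q$, $G\in\partial\psi_b(x)$ and $G'\in\partial\psi_{b'}(y)$, then $\|G-\nabla\Psi(x)\|\le C\sqrt h$ and*
$$\|G-G'-\nabla\Psi(x)+\nabla\Psi(y)\|\le C\sqrt{h(\|x-y\|+h)}.$$

(d) *For a prescribed constant $C_1$ and each $s\le N$, some $i$ has $a_i\in U_s$ and $C_1h<\bar r_i(x)\le(C_1+1)h$.*

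**Proof.** We use the Vapnik–Chervonenkis relative deviation inequality [1, Theorem 5.1]. Over a class of finite VC dimension, with probability tending to one, every set of probability $p$ has empirical frequency $p+O(\sqrt{pL/m}+L/m)$. This applies to sets of triples $(a_i,b_i,\bar b_i)$ defined by boundedly many polynomial inequalities of bounded degree. By integration over level sets, the same error bound holds when the indicator is multiplied by an entry of $a_i$ or $a_ia_i^{\mathrm T}$.

Since $mh=L^2$, this gives (a) and (d). It also gives the claim on $\mathcal R$, because by (2) an index is good with probability at least $ch$.

For $h\le t\le1$ we obtain
$$\frac1m\sum_{|\bar r_i(x)|\le t}a_ia_i^{\mathrm T}=tH(x)+O\big(t^2+\sqrt{tL/m}\big).$$
Integration by parts against $1/t$ yields (b); the residuals exceeding 1 contribute $O(1)$.

By (a), every subgradient in (c) at $x$ is within $Ch$ of $-m^{-1}\sum\operatorname{sgn}(\bar r_i(x))a_i$. The mean of this vector is $\nabla\Psi(x)+O(h)$. The signs of $\bar r_1(x)$ and $\bar r_1(y)$ differ with probability $O(\|x-y\|)$. Both bounds in (c) now follow from the deviation inequality. □

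Until Section 6 we condition on coarse data which satisfy Lemma 1 and for which $\mathcal R$ has conditional probability $1-o(1)$. All estimates are uniform in such data. Dyadic summation of (a) gives, for $h\le t\le t'$,
$$\frac1m\sum_{t<|\bar r_i(x)|\le t'}\frac1{|\bar r_i(x)|}\le C\Big(1+\log\frac{t'}t\Big),\qquad \frac1m\sum_{|\bar r_i(x)|>t}\frac1{\bar r_i(x)^2}\le\frac Ct.\tag{6}$$

Let $z$ be the least-norm minimizer of $\psi_{\bar b}$, and put
$$\Phi(x)=\Psi(x)-\Psi(z)-\nabla\Psi(z)^{\mathrm T}(x-z).$$
By (c) and convexity, $z=x^\circ+O(\sqrt h)$, and up to additive constants $\psi_b$, $\Phi$ and $\Psi$ agree on $B$ within $O(\sqrt h)$. Consequently all iterates and line minimizers below satisfy $\Psi\le\Psi(x^0)+o(1)$, and so stay a fixed distance inside $B$. On $B$ we have $\Phi(x)\asymp\|x-z\|^2$. Let $Y(x,u)$ be the minimizer of $\Phi$ on the line $x+\mathbb Ru$.

**Lemma 2.** *There is $C_0$ with the following properties. Let $b\in Q$, $\Psi(x)\le\Psi(x^0)+o(1)$ and $\|u\|=1$.*

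(a) *Minimizers of $\psi_b$ and $\psi_{\bar b}$ on $x+\mathbb Ru$ are within $C_0h$ of each other, and $\|\hat x-z\|\le C_0h$. Every segment in $B$ of length $C_0h$ has a breakpoint in its interior.*

(b) *If $e=\|x-z\|\ge h$, then every subgradient of $\psi_b$ at $x$ is within $C\sqrt{he}$ of $\nabla\Phi(x)$. Every minimizer of $\psi_b$ on $x+\mathbb Ru$ is within $C\sqrt{he}$ of $Y(x,u)$.*

**Proof.** The function $\Psi$ is strongly convex on $B$. Hence Lemma 1(c) gives $(G-G')^{\mathrm T}(y-y')>0$ for subgradients of $\psi_b,\psi_{b'}$ at any $y,y'\in B$ with $\|y-y'\|\ge C_0h/2$, if $C_0$ is large. This product can be made zero at two minimizers, on a line or in the whole space. It is also zero at two interior points of a segment on which $\psi_b$ is affine. This proves (a).

For the first claim of (b), use Lemma 1(c) with $y=z$, $b'=\bar b$ and $G'=0$. Since $\|Y(x,u)-z\|\le Ce$, the outward slope of $\psi_b$ at $Y(x,u)\pm su$ is at least $cs-C\sqrt{h(e+s)}$. This is positive when $s$ is a large multiple of $\sqrt{he}$. □

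The next result says that the possible ends of a line search do not accumulate near a hyperplane. It is the only place where (A3) is used.

**Lemma 3.** *There is $\kappa>0$ such that, for $x\in B\setminus\{z\}$, any hyperplane $\Pi$ and any $t>0$, the set*
$$\{u:\|u\|=1,\ \operatorname{dist}(Y(x,u),\Pi)\le t\|x-z\|\}$$
*has surface measure at most $Ct^\kappa$.*

**Proof.** Write $x=z+ew$ with $\|w\|=1$, and $Y=z+e(w+su)$. Then $s$ is the unique solution of
$$u^{\mathrm T}\Big(\int_0^1H\big(z+\vartheta e(w+su)\big)\,d\vartheta\Big)(w+su)=0 .$$
This equation also makes sense at $e=0$. Its $s$-derivative is $u^{\mathrm T}H(z+e(w+su))u>0$, so $s$ is analytic in $(z,e,w,u)$.

As a function of $u$, $s$ vanishes exactly on a great subsphere. Thus, for each unit vector $p$, the analytic function $u\mapsto s\,p^{\mathrm T}u$ is nonconstant on the connected unit sphere. At each point it therefore has, in a chart, a nonzero directional derivative of some order $j\ge1$. That derivative stays away from zero for nearby $(z,e,w,p,u)$.

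If $|\varphi^{(j)}|\ge c$ on an interval, then $\{|\varphi-\text{const}|\le t\}$ has length at most $C_j(t/c)^{1/j}$ [2, Proposition 2.1]. Apply this with Fubini's theorem, and take a finite cover of the compact set $z\in B$, $0\le e\le\operatorname{diam}B$, $\|w\|=\|p\|=\|u\|=1$. Choosing $p$ normal to $\Pi$ proves the lemma. □

## 3. A censored method

Put $C_1=6C_0+2+32/c_0$ and $y^0=x^0$. Given a point $y^k$, define the *window* and the *core*
$$J_k=\{i:|\bar r_i(y^k)|\le\rho\},\qquad I_k=\{i:|\bar r_i(y^k)|\le C_1h\}.$$
Let $V_k\subset J_k\setminus I_k$ consist of the $N$ smallest indices supplied by Lemma 1(d) at $y^k$, one for each $U_s$. We call them *controls*.

The *censored method* is Algorithm 1 with $M^k$ replaced by
$$\tilde M^k=\frac1m\sum_{i\in J_k}\frac{a_ia_i^{\mathrm T}}{|r_i(x^k)|}+\frac1m\sum_{i\notin J_k}\frac{a_ia_i^{\mathrm T}}{|\bar r_i(x^k)|}.\tag{7}$$
The point $y^{k+1}$ is the first minimizer of $\psi_{\bar b}$ on the line $x^k+\mathbb Rd^k$. Put
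$$e_k=\|y^k-z\|,\qquad S_k=\frac1m\sum_{i\in I_k}\frac1{|r_i^k|}.$$
Let $\nu$ be the first $k$ with $e_k\le\delta$ or $k=K$. A step $k<\nu$ is *sound* if

- **(S1)** $S_k\le L^4$;
- **(S2)** each $b_i$ with $i\in V_k$ is at least $h/L$ from the ends of its cell;
- **(S3)** $J_{k+1}$ is disjoint from $J_0\cup\dots\cup J_k$;
- **(S4)** $e_{k+1}\ge L^{-\sigma}e_k$.

It is *typical* if $S_k\le\ell^4$ and $e_{k+1}\ge e_k/(L\ell^2)$. We follow the run only until $\nu$ or the first unsound step.

Suppose the steps before $k$ are sound. For $k\ge1$, (S3) forces $\|y^k-y^{k-1}\|\ge\rho/2$. By induction and Lemma 2(a), the point $y_\sharp$ used to compute $x^k$ is a true breakpoint, and $y_*,y_\sharp,x^k$ lie within $2C_0h$ of $y^k$.

For $b\in Q$, $i\notin I_k$ and $\|x-y^k\|\le3C_0h$, the residual $r_i(x)$ has the sign of $\bar r_i(y^k)$, and
$$|r_i(x)|\ge\tfrac12|\bar r_i(y^k)|\ge16h/c_0.\tag{8}$$
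So, given the previous line, $x^k$ and $G^k$ depend only on the $b_i$ with $i\in I_k$. Also, by (6), replacing the denominators outside $I_k$ in (7) by $|\bar r_i(y^k)|$ changes $\tilde M^k$ by $O(1)$. Lemma 1(b) and (6) now give
$$\tilde M^k=LH(x^k)+O(\ell+S_k),\qquad \tilde M^k\succeq cLI,\qquad \frac1m\sum_i\frac1{|r_i^k|}\le S_k+CL.\tag{9}$$

Let $\mathcal F_k$ record the values $b_i$ for $i\in J_0\cup\dots\cup J_k$, with $\mathcal F_{-1}$ trivial. It determines $x^k$, $d^k$, $y^{k+1}$ and $J_{k+1}$. By (S3), conditionally on $\mathcal F_{k-1}$ the variables in $J_k$ are still independent with their original cell densities. In the next two lemmas, $k<\nu$, the earlier steps are sound, and probabilities are conditional on $\mathcal F_{k-1}$.

**Lemma 4.** (a) *For $\ell\le t\le L$, $\ \mathbb P(\mathcal R,\ S_k>Ct^3)\le C/t$.*

(b) *For $k\ge1$, the probability that $\mathcal R$ holds and step $k$ is not typical is at most $C/\sqrt\ell$.*

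**Proof.** Condition also on all variables outside $I_k$. Assume first that $k\ge1$, and let $u=d^{k-1}/\|d^{k-1}\|$. We describe positions on the previous search line as left or right, with $u$ pointing right. Almost surely exactly one residual vanishes at $y_*$. Its index, denoted $*$, is in $I_k$.

*Residuals other than $*$.* Fix $i\in I_k$ and all variables except $b_i$. If $r_i(y_*)>0$, then $y_*$ is the first minimizer on the line of $\sum_{j\ne i}|r_j|+r_i$, and this minimizer does not depend on $b_i$. The case $r_i(y_*)<0$ is similar. Hence $\mathbb P(0<|r_i(y_*)|\le s)\le4s/h$. Since $|I_k|\le Cmh$,
$$\mathbb E\,\#\{i\in I_k:0<|r_i(y_*)|\le s\}\le Cms .$$
Core residuals are at most $Ch$. Dyadic summation and Markov's inequality show that, except with probability $C/t$,
$$\min_{i\in I_k\setminus\{*\}}|r_i(y_*)|>\frac1{tm},\qquad \frac1m\sum_{i\in I_k\setminus\{*\}}\frac1{|r_i(y_*)|}\le t\ell.\tag{10}$$
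For $k=0$ the same argument applies with $x^0$ in place of $y_*$ and no index $*$, and it proves (a).

*The gap to the left.* Condition on $*$, $b_*$ and the signs of the other $r_i(y_*)$. These signs decide whether this breakpoint is the first minimizer. Therefore the other core variables remain independent, each restricted to one side of $a_i^{\mathrm T}y_*$. If $|\bar r_i(y_*)|\le h/4$, then $|r_i(y_*)|$ has a density of order $1/h$ on an interval $(0,h_i)$ with $h/4\le h_i\le h$.

On $\mathcal R$, at least $cmh$ indices are good for $(y_*,-u,u,u)$. Each has its breakpoint within $t/m$ to the left of $y_*$ with probability at least $ct/(mh)$. Let $\mathcal L$ be the event that some $j$ with $|a_j^{\mathrm T}u|\ge c_0$ has its breakpoint there. Then $\mathbb P(\mathcal R\setminus\mathcal L)\le e^{-ct}$.

*The residual $*$.* Drop the last conditioning. Fix $i\in I_k$ with $0<|a_i^{\mathrm T}u|\le t^{-2}$, and all variables except $b_i$. For $i$ to be $*$, its breakpoint must lie in the interval on which the subdifferential of $\sum_{j\ne i}|r_j|$ along the line meets $[-t^{-2},t^{-2}]$. This interval does not depend on $b_i$. Its interior contains no breakpoint with $|a_j^{\mathrm T}u|\ge c_0$.

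On $\mathcal L$, the breakpoint of $i$ is therefore within $t/m$ of the left end of the interval. This confines $b_i$ to a set of length $1/(tm)$. Summing over $i$ gives
$$\mathbb P(\mathcal L,\ |a_*^{\mathrm T}u|\le t^{-2})\le C/t.\tag{11}$$

No residual changes sign strictly between $y_\sharp$ and $y_*$. So (4) gives $|r_i^k|\ge\tau|r_i(y_*)|$ for all $i$. If $\sharp\in I_k$ is the index of $y_\sharp$, it also gives
$$|r_*^k|=(1-\tau)|a_*^{\mathrm T}u|\,\|y_*-y_\sharp\|\ge(1-\tau)|a_*^{\mathrm T}u|\,|r_\sharp(y_*)| .$$
Together with (10) and (11), these inequalities prove (a).

*Proof of (b).* Take $t=\ell$. Condition again on $*$, $b_*$ and the signs, and then on all variables whose breakpoints are not to the right of $y_*$. This fixes $x^k$ and $G^k$, and decides $\mathcal L$. Assume $\mathcal L$ holds.

Let $w=(x^k-z)/\|x^k-z\|$ and choose a unit vector $v\perp G^k$. On $\mathcal R$, the set $P$ of indices good for $(y_*,u,v,w)$ has at least $cmh$ elements. Condition on all variables outside $P$. Then $v^{\mathrm T}\tilde M^kw$ is a constant plus the sum of the independent variables
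$$X_i=\frac{(a_i^{\mathrm T}v)(a_i^{\mathrm T}w)}{m|r_i^k|},\qquad i\in P.$$
Here $|r_i(y_*)|\le|r_i^k|\le|r_i(y_*)|+\ell/m$. So $|X_i|\ge c_0^2/(2\ell)$ with probability at least $c\ell/(mh)$, while $|X_i|\le8/(mh)$ with probability at least $c$. Thus $X_i$ avoids any given interval of length $\eta=c_0^2/(4\ell)$ with probability at least $p_i=c\ell/(mh)$.

The Kolmogorov–Rogozin inequality [12] states that the sum then lies in any given interval of length $\eta$ with probability at most $C(\sum p_i)^{-1/2}$. Hence $|v^{\mathrm T}\tilde M^kw|\ge\eta/2$ except with probability $C/\sqrt\ell$.

Since $v^{\mathrm T}\tilde M^kd^k=0$, we then have $\operatorname{dist}(w,\mathbb Rd^k)\ge\eta/(2\|\tilde M^k\|)$. If $S_k\le\ell^4$, then $\|\tilde M^k\|\le CL$ by (9). The point $y^{k+1}$ lies on $x^k+\mathbb Rd^k$, so $e_{k+1}\ge ce_k/(L\ell)$. With (a), this proves (b). □

**Lemma 5.** *If $\sigma$ is large enough, the probability that (S1) holds but (S3) or (S4) fails is at most $1/L$.*

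**Proof.** Condition on all variables outside $V_k$. This fixes $x^k$, $G^k$ and $S_k$. Assume (S1), so that $\|\tilde M^k\|\le2L^4$. The weights $1/(m|r_i^k|)$, $i\in V_k$, are independent and have densities at most $CL^2$.

Put $u=d^k/\|d^k\|$, and let $\pi$ be the orthogonal projector onto $(G^k)^\perp$. For a fixed unit vector $u_0$, the inequality $\|u-u_0\|\le\epsilon$ implies $\|\pi\tilde M^ku_0\|\le2L^4\epsilon$.

The vector $\pi\tilde M^ku_0$ is an affine function of the $N$ weights. For every unit $v\perp G^k$, (2) and the basis property give $\max_{i\in V_k}|(a_i^{\mathrm T}v)(a_i^{\mathrm T}u_0)|\ge c$. So the linear part has $n-1$ singular values at least $c$, and hence a minor of order $n-1$ of modulus at least $c$. Conditioning on the weights outside this minor gives
$$\mathbb P(\|u-u_0\|\le\epsilon)\le(CL^6\epsilon)^{n-1}.$$
Thus $u$ has a density at most $CL^{6(n-1)}$ on the sphere.

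There are at most $CKm\rho\le L^{13}$ indices in $J_0\cup\dots\cup J_k$. If one of them lies in $J_{k+1}$, then by (A1) and Lemma 2(b), $Y(x^k,u)$ is within
$$C\big(\rho+\sqrt{he_k}\big)\le CL^{(3-\sigma)/2}e_k$$
of the hyperplane $\bar r_i=0$. If (S4) fails, the same holds for a fixed hyperplane through $z$. By Lemma 3, the total probability is at most $CL^{13+6(n-1)+\kappa(3-\sigma)/2}$. □

**Corollary 6.** *Fix $k_0$. With probability $1-o(1)$, the event $\mathcal R$ holds, every step $k<\nu$ is sound, at most $K\ell^{-1/4}$ of these steps are not typical, and $S_k\le\ell^4$ for all $k\le k_0$.*

**Proof.** Condition (S2) fails at a given step with probability $O(1/L)$. By Lemma 4(a) with $t=L$ and Lemma 5, the probability that $\mathcal R$ holds and some step is unsound is $O(K/L)=o(1)$. Lemma 4(b) and Markov's inequality bound the number of steps that are not typical.

On a sound run (S4) gives $\nu>k_0$. The last claim follows from Lemma 4(a) with $t=\ell$. □

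## 4. A return to the exact methods

Fix one of Algorithms 1 and 2. Let $\tilde b\in\mathcal R$ have a censored run whose steps $k<\nu$ are all sound. Put $V=\bigcup_{k<\nu}V_k$ and $\tilde v=(\tilde b_i)_{i\in V}$.

Let $v$ range over the product $Q_V$ of the cells of the controls. Replace $\tilde v$ by $v$, but *keep the points $x^k$ and directions $d^k$ of the censored run fixed*. Compute the weights $\omega_i^k$ by the rule of the chosen algorithm. Let $F_k(v)$ and $\tilde F_k(v)$ be the resulting matrices (3) and (7), and put $\Delta_k=F_k-\tilde F_k\in\mathcal S$.

**Lemma 7.** *For $k<\nu$, $v\in Q_V$ and $i\in V$, we have $\tau^k=\tau$ and*
$$\|\Delta_k\|\le CL^{-6},\qquad \|\partial\Delta_k/\partial v_i\|\le CL^{-10}/(mh^2).$$

**Proof.** We have
$$m\Delta_k=\sum_j(\omega_j^k-1)\frac{a_ja_j^{\mathrm T}}{|r_j^k|}+\sum_{j\notin J_k}a_ja_j^{\mathrm T}\Big(\frac1{|r_j^k|}-\frac1{|\bar r_j(x^k)|}\Big).\tag{12}$$
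By (6), the second sum is $O(mh/\rho)=O(mL^{-10})$. Its derivative in $v_i$ is $O(\rho^{-2})$. This settles Algorithm 1, and step 0 of Algorithm 2.

For Algorithm 2, note that (9) and Lemma 2(b) give $cL^{16}h\le\|d^k\|\le C/L$. We show by induction that, for $1\le k<\nu$,
$$\|\lambda^k\|_\infty\ge\frac{c_0\|d^{k-1}\|}{4h}\ge L^{10},\qquad |\omega_j^k-1|\le\min\Big\{1,\ L^{-10}+\frac{Ch}{|r_j^{k-1}|}\Big\}.\tag{13}$$

By $\mathcal R$, some $j\in I_{k-1}$ has $|r_j^{k-1}|\le h$ and $|a_j^{\mathrm T}d^{k-1}|\ge c_0\|d^{k-1}\|$. This index has $\omega_j^{k-1}\ge\frac12$: either $k=1$, or $j\notin J_{k-2}$ and the induction hypothesis applies. So (5) gives the first part of (13). Outside $I_{k-1}$, (8) gives $|\lambda_j^k|\le1+c_0\|d^{k-1}\|/(8h)$. Hence $\|\lambda^k\|_\infty$ is attained only in $I_{k-1}$.

Next, $|r_j^{k-1}\lambda_j^k|\le|r_j^{k-1}|+C$, and each residual changes by at most $C$ over $B$. Therefore
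$$|r_j^k(g_j^k-\lambda_j^k)|\le2|r_j^0|+C\|\lambda^k\|_\infty .$$
Lemma 1(a) gives $\|r^0\|_1\ge cm$. It follows that $\chi^k=\|\lambda^k\|_\infty-1$, and
$$1-\theta^k=\frac\gamma{\gamma-1+\|\lambda^k\|_\infty}<\frac1{\|\lambda^k\|_\infty}\le L^{-10}.\tag{14}$$
Thus $\tau^k=\tau$ and $\omega_j^k=1-(1-\theta^k)g_j^k\lambda_j^k$. The second part of (13) now follows from (5).

In the first sum of (12), the indices outside $J_{k-1}$ have $|\omega_j^k-1|\le CL^{-10}$. By (9) and (S1) they contribute $O(mL^{-6})$. The indices in $J_{k-1}$ have $|r_j^k|\ge\rho/2$ by (S3), and $\sum_{J_{k-1}}|\omega_j^k-1|\le Cmh\ell$ by (6) and (13). They contribute $O(m\ell L^{-10})$. This bounds $\Delta_k$.

No control belongs to a core. By induction, (14) shows that $\theta^k$ does not depend on $v$. So $v_i$ affects only the $i$th terms of (12). With primes denoting derivatives in $v_i$,
$$|(\omega_i^k)'|\le\frac{4h}{c_0|r_i^{k-1}|}\Big(|(\omega_i^{k-1})'|+\frac2{|r_i^{k-1}|}\Big).$$
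By (8) the first factor is at most $\frac14$, so $|(\omega_i^k)'|\le1/h$ for all $k$.

If $i\in V_k$, then $|r_i^{k-1}|\ge\rho/2$. In that case $|(\omega_i^k)'|\le CL^{-10}/h$ and $|\omega_i^k-1|\le CL^{-10}$. If $i\notin V_k$, then $|r_i^k|\ge\rho/2$. In both cases the derivative of (12) is $O(L^{-10}/h^2)$. □

We can now pass from censored runs to exact runs.

**Lemma 8.** *Let $\mathcal E\subset\mathcal R$ be a Borel set of right-hand sides whose censored steps $k<\nu$ are all sound. With probability at least $(1-o(1))\mathbb P(\mathcal E)$, the iterates $x^0,\dots,x^\nu$ of the exact algorithm are the censored iterates of some $\tilde b\in\mathcal E$.*

**Proof.** *Construction.* Fix $\tilde b\in\mathcal E$ and write $\Delta_k(v)=\sum_{i\in V_k}\beta_i(v)a_ia_i^{\mathrm T}$. For $i\in V_k$, the residual $r_i^k=v_i-a_i^{\mathrm T}x^k$ is positive and of order $h$. Define
$$\phi_i(v)=a_i^{\mathrm T}x^k+\frac{r_i^k}{1+m\beta_i(v)r_i^k}.$$
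Replacing $v_i$ by $\phi_i(v)$ adds $\beta_i$ to the weight $1/(mr_i^k)$. By (S3), $\tilde F_k$ involves no controls except those in $V_k$. Hence
$$\tilde F_k(\phi(v))=F_k(v),\qquad k<\nu.\tag{15}$$
Lemma 7 gives
$$\|\phi(v)-v\|_\infty\le ChL^{-4},\qquad \frac{\partial\phi_i}{\partial v_j}=\delta_{ij}\big(1+O(L^{-4})\big)+O(L^{-10}).$$
As $|V|\le NK$, the Jacobian $\phi_v$ satisfies $\|\phi_v-I\|_\infty\le CL^{-4}$ and $\det\phi_v=1+O(L^{-3})$.

By (S2), the map $v\mapsto\tilde v+v-\phi(v)$ is a contraction of $Q_V$ into itself. So $\phi(v)=\tilde v$ has a unique solution. Let $b$ be $\tilde b$ with $\tilde v$ replaced by this solution.

The exact run for $b$ is the censored run for $\tilde b$. Indeed, suppose they agree up to $x^k$. Their gradients agree by (8), and their matrices agree by (15), so their directions agree. The next core contains no control and $\tau^k=\tau$, so the points $x^{k+1}$ agree.

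Let $\mathcal E'$ be the set of vectors $b$ obtained in this way. The exact run for $b$ determines $y^k$, $\nu$, $V_k$ and $\Delta_k$, and therefore determines $\tilde b$. Thus $b\mapsto\tilde b$ is a Borel bijection from $\mathcal E'$ onto $\mathcal E$.

*The Jacobian.* We must now allow for the dependence of the run on $v$. Split $\mathcal E'$ into finitely many Borel pieces on which all discrete choices are constant. These are $\nu$, the windows, cores and controls, all signs, the indices $*$ and $\sharp$, and the indices attaining $\|\lambda^k\|_\infty$. On one piece, fix the coordinates outside $V$.

Regard the matrices $T=(T_0,\dots,T_{\nu-1})\in\mathcal S^\nu$ as free variables. Put $d^k=-T_k^{-1}G^k$ and compute $x^{k+1}$ from (4) with the fixed indices $*$ and $\sharp$. These indices are not controls, so $x^k$ depends only on $T_0,\dots,T_{k-1}$. The formulas above then define rational functions $F(T,v)$, $\tilde F(T,v)$ and $\phi(T,v)$, with
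$$\tilde F(T,\phi(T,v))=F(T,v).$$
Differentiation gives $\tilde F_v\phi_v=F_v$ and $\tilde F_v\phi_T=F_T-\tilde F_T$. Both $F_T$ and $\tilde F_T$ are strictly block lower triangular.

The exact run solves $T=F(T,v)$, so $dT/dv=(I-F_T)^{-1}F_v$. The total derivative of $v\mapsto\tilde v$ is therefore
$$\big(I+\phi_T(I-F_T)^{-1}\tilde F_v\big)\phi_v .$$
Using $\det(I+XW)=\det(I+WX)$, the first factor has determinant
$$\det\big(I+(I-F_T)^{-1}(F_T-\tilde F_T)\big)=\frac{\det(I-\tilde F_T)}{\det(I-F_T)}=1 .$$
The total Jacobian determinant is thus $1+O(L^{-3})$.

By (A2), the joint densities at $b$ and $\tilde b$ differ by a factor $(1+O(h))^{NK}=1+o(1)$. Changing variables on each piece and summing gives $\mathbb P(\mathcal E)\le(1+o(1))\mathbb P(\mathcal E')$. □

## 5. Convergence rate

By Lemma 8 it is enough to study a censored run with the properties in Corollary 6.

Put $E_k=\Phi(x^k)^{1/2}$, so that $E_k\asymp e_k$ for $k<\nu$. The function $\Phi^{1/2}$ is Lipschitz on $B$, and $\sqrt{h/\delta}\le L^{-10}$. Lemma 2 gives, for every $k<\nu$,
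$$E_{k+1}\le\min_s\Phi(x^k+sd^k)^{1/2}+E_k/L\le(1+1/L)E_k.\tag{16}$$
If $S_k\le\ell^4$, then (9) and Lemma 2(b) give
$$Ld^k=-H(x^k)^{-1}\nabla\Phi(x^k)+O(e_k\ell^4/L).\tag{17}$$
In (16) take $s$ first to be a small fixed multiple of $L$, and then equal to $L$. Strong convexity on $B$ and Lipschitz continuity of $H$ show that, for such a step,
$$E_{k+1}\le\min\{1-c,\ C(E_k+\ell^4/L)\}\,E_k.\tag{18}$$

Define the Newton iterates for $\Psi$ as follows. Put $\xi^0=x^0$, and let $\xi^{k+1}$ minimize $\Psi$ on the line $\xi^k+\mathbb R\,H(\xi^k)^{-1}\nabla\Psi(\xi^k)$. If $\xi^k=x^\circ$, then $\xi^{k+1}=x^\circ$.

**Theorem 9.** *Assume (A1)–(A3), and fix $n\ge2$, $x^0\ne x^\circ$ and $\tau,\gamma\in(0,1)$. For Algorithm 1, and for Algorithm 2 with $\theta^0=1$, we have $x^k\to\xi^k$ in probability as $m\to\infty$, for every fixed $k$.*

**Proof.** We use induction on $k$, with $k_0\ge k$ in Corollary 6. Recall that $z\to x^\circ$.

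If $\xi^k\ne x^\circ$, then (17) shows that $Ld^k$ tends to the Newton direction at $\xi^k$. The minimizer of $\Phi$ on a line depends continuously on the line and on $z$. Lemma 2 therefore gives $x^{k+1}\to\xi^{k+1}$. If $\xi^k=x^\circ$, the same conclusion follows from (16). □

**Theorem 10.** *Under the assumptions of Theorem 9 there is a constant $\sigma$ with the following property. Fix $0<\beta\le1$, and let $k_\beta$ be the first $k$ for which*
$$\|x^k-\hat x\|\le\epsilon_m:=\max\{m^{-\beta},\ (\log m)^\sigma/m\}.$$
*Then, for both algorithms,*
$$k_\beta\,\frac{\log\log m}{\log m}\longrightarrow\beta\qquad\text{in probability.}$$

**Proof.** Note that $\log(1/\epsilon_m)=(\beta+o(1))L$. Also $\delta$, $\|\hat x-z\|$ and $\|x^k-y^k\|$ are all $o(\epsilon_m)$.

For the upper bound, (16) shows that the steps which are not typical together multiply $E_k$ by at most $(1+1/L)^K\le2$. There are $o(L/\ell)$ such steps. By (18), after $O(\ell)$ typical steps we have $E_k\le1/L$ for the rest of the run. Each further typical step multiplies $E_k$ by at most
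$$C\ell^4/L=\exp(-(1-o(1))\ell).$$
Hence $\|x^k-z\|\le\epsilon_m/2$ for some $k\le(\beta+o(1))L/\ell<K$. If the run stops earlier, then $e_\nu\le\delta$ and the same inequality holds at $\nu$. In particular $k_\beta\le\nu$.

For the lower bound, (S4) and the definition of a typical step give, for $k\le\nu$,
$$\log(e_0/e_k)\le k\log(L\ell^2)+\sigma\ell\cdot K\ell^{-1/4}=(1+o(1))k\ell+o(L).$$
Here $e_0\ge c$, and $e_k\le2\epsilon_m$ at $k=k_\beta$. Therefore $k_\beta\ge(\beta-o(1))L/\ell$. □

**Remarks.** (1) By Lemma 1(a), after $k_1$ iterations all but $O((\log m)^\sigma)$ of the $m$ residuals have the sign that they have at $\hat x$, with probability tending to one.

(2) By (14), in Algorithm 2 the parameter $\theta^k$ is within $L^{-10}$ of 1 throughout this phase, with probability tending to one. The Newton correction of [4] is designed to act as $\theta^k\to0$. It plays no part in the Newton behaviour found here.

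## 6. Other scalings

Coleman and Li discuss replacing their scaling $\operatorname{diag}(|r_i|^{1/2})$ by the more usual $\operatorname{diag}(|r_i|)$. In general, the scaling $\operatorname{diag}(|r_i|^p)$ replaces $1/|r_i^k|$ in (3) by $|r_i^k|^{-2p}$.

**Theorem 11.** *Let $p\ge0$ and $p\ne\frac12$. There are a distribution satisfying (A1)–(A3) and a start $x^0$ for which the first iterate of Algorithm 1 with this scaling does not converge in probability to $\xi^1$. If $p>\frac12$, this is so for every such distribution and every $x^0\ne x^\circ$.*

**Proof.** Put $q=2p$ and $M=m^{-1}\sum a_ia_i^{\mathrm T}|r_i^0|^{-q}$. Let $w$ be the unit Newton direction at $x^0$. If $x^1\to\xi^1$, then $d^0/\|d^0\|\to w$. Moreover $G^0\to\nabla\Psi(x^0)$.

Suppose $q>1$, and take a unit vector $v\perp\nabla\Psi(x^0)$. Since $Md^0=-G^0$, convergence would imply $v^{\mathrm T}Mw/\|M\|\to0$ in probability. The variables $X_i=(a_i^{\mathrm T}v)(a_i^{\mathrm T}w)|r_i^0|^{-q}$ satisfy $t^{1/q}\,\mathbb P(\pm X_i>t)\to c_\pm$, and $c_++c_->0$ by (2) and (A2).

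By the stable limit theorem [6, Chapter XVII], $m^{1-q}v^{\mathrm T}Mw=m^{-q}\sum X_i$ converges to a stable law of index $1/q<1$. This law has no atom at zero. By the same theorem, $m^{1-q}\|M\|\le m^{-q}\sum|r_i^0|^{-q}$ is bounded in probability. This is a contradiction.

Suppose $q<1$. Then $M$ converges to $M_q(x^0)=\mathbb E[a_1a_1^{\mathrm T}|r_1(x^0)|^{-q}]$, which is continuous in $x^0$. Take $a_1=(\cos\varphi,\sin\varphi)^{\mathrm T}$ with $\varphi$ uniform on $[0,2\pi]$, and $b_1=e^{\cos2\varphi}\varepsilon$ with $\varepsilon$ an independent standard normal variable. Then $x^\circ=0$, and $M_q(0)$ is a positive multiple of $\operatorname{diag}(1+\mu_q,1-\mu_q)$, where
$$\mu_q=\frac{\mathbb E[\cos2\varphi\;e^{-q\cos2\varphi}]}{\mathbb E[e^{-q\cos2\varphi}]}.$$
The matrix $H(0)$ is a positive multiple of $\operatorname{diag}(1+\mu_1,1-\mu_1)$.

The derivative of $\mu_q$ is minus a positive variance, so $\mu_q\ne\mu_1$. Hence $(1,1)^{\mathrm T}$ is not an eigenvector of $M_q(0)^{-1}H(0)$. For $x^0=\epsilon(1,1)^{\mathrm T}$ with $\epsilon>0$ small, $M_q(x^0)^{-1}\nabla\Psi(x^0)$ is therefore not parallel to $w$. □

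## 7. Conclusions

On random problems satisfying (A1)–(A3), with $n$ fixed, the square-root scaling makes the least squares matrix a consistent estimate of the Hessian up to a scalar. No bandwidth has to be chosen, and the line search supplies the scalar. The iteration count does depend on $m$, but only as $\log m/\log\log m$. This is consistent with the insensitivity reported in [4], although our estimates are asymptotic and do not predict the counts at $m\le1000$.

Several cases are not covered: growing $n$, deterministic grids, and the least squares start and initial multipliers used in the experiments of [4]. We have also not bounded the number of iterations between the distance $(\log m)^\sigma/m$ and the onset of quadratic convergence in Algorithm 2.
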